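# Adversarial Online Greedy Learning with Semi-bandit Feedback: Near-Optimal Regret on Convex Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which approximation guarantees of the greedy algorithm survive when rewards are chosen by an adversary and the player sees only the marginal rewards along the sequence she plays. Consider any accessible set system of length $m$ and width $W$, with marginal rewards in $[0,1]$, and any known convex class of reward functions. Suppose that offline greedy is an $\alpha$-approximation on the class, and that local errors reduce this guarantee by at most $\lambda$ times their sum. We give an online algorithm with $\alpha$-regret $O(\lambda m\sqrt{(m+W)T\log W})$ over $T$ rounds. If the class is closed under adding non-negative linear functions, the error condition holds automatically with $\lambda=m$. The first bound is optimal up to logarithmic factors in the worst case over classes, for $W\ge 8$, $\lambda\ge1$ and horizons between $\lambda^2m^2(m+W)$ and $e^{\Theta(m)}$. Regret of order $T^{2/3}$ can be forced if the intermediate feedback is removed, or if greedy is given one step of lookahead. The results are statistical: in general our algorithm takes time exponential in $m$.

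## 1 Introduction

The greedy algorithm has approximation guarantees for many kinds of rewards and constraints. Examples are submodular functions over $p$-systems [9], weakly submodular functions [4], and sums of submodular and supermodular functions [3]. Each guarantee is a theorem about one fixed reward function whose marginal values can be compared exactly.

Lin, Li and Chen [14] turned the greedy algorithm into a learning problem. In each round the player builds a feasible set one element at a time, collects its reward, and observes the reward of every prefix. Their model allows any accessible set system and does not specify the form of the reward. When rewards are i.i.d., they match the greedy solution with logarithmic, gap-dependent regret, and so inherit whatever ratio greedy has.

This argument needs a fixed greedy sequence to converge to. When rewards change over time there is no such sequence. Moreover, trying a different element early in a round sends the player to one of exponentially many prefixes about which she may know nothing. Known adversarial algorithms get around this by using a special form of the offline analysis [18, 20, 23].

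In this paper we show that no special form is needed. Our algorithm OG-EXP uses only the *statement* of the offline guarantee. On a convex class, the minimax theorem converts that statement into certificates. For each played sequence and each competing solution, a certificate names the elements that should have been tried at each phase. A certificate cannot be followed directly, because its advice at one phase may depend on choices made at later phases. We remove this circularity by a backward induction, which makes the player's choice at every prefix have the same distribution as the average advice. Every certificate can then be evaluated from the sequence actually played, and no round is spent on exploration alone.

Our contributions are as follows.

(a) For every accessible set system and every known convex class on which greedy is a $\lambda$-robust $\alpha$-approximation, OG-EXP has $\alpha$-regret at most $\lambda m\sqrt{2(m+W)T\ln W}$ (Theorem 3.2).

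(b) If the convex class is closed under adding non-negative linear functions, no robustness assumption is needed. Every greedy ratio on such a class is attained online with regret $m^2\sqrt{2(m+W)T\ln W}$ (Theorem 4.2).

(c) In the parameter range of Theorem 5.1, the worst-case dependence in (a) on each of $\lambda,m,W,T$ is optimal up to logarithms.

(d) The $\sqrt T$ rate is specific to greedy with semi-bandit feedback. It fails without the intermediate feedback, it fails for greedy with lookahead, and regret can be linear without convexity (Theorem 5.2).

OG-EXP is not computationally efficient in general. Proofs, extensions and applications are in the appendix.

**Related Work.** The closest positive result is that of Streeter and Golovin [23]. They obtain $\sqrt T$ regret from the same feedback, for monotone submodular rewards under a cardinality constraint. Niazadeh et al. [18] treat robust greedy algorithms that are also Blackwell reducible, with regret $\sqrt T$ under full information and $T^{2/3}$ under bandit feedback. Quinn and Aggarwal [20] obtain $T^{2/3}$ under bandit feedback for guarantees that have a feasible linearization. Nikolaou and Terzi [19] reach $\sqrt T$ under bandit feedback for monotone submodular rewards and a cardinality constraint. These algorithms are efficient, and the bandit versions use less feedback than ours, but each needs structure beyond the offline guarantee.

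General reductions are known for linear rewards [13] and, with regret $\tilde O(T^{2/3})$, for stochastic rewards [17]. Efficient black-box reductions for nonlinear rewards do not exist in general [12]. Foster et al. [10] show that the convex hull of a model class governs adversarial decision making with exact regret. We know of no earlier result that gives $\sqrt T$ approximation regret, with polynomial dependence on $m$ and $W$, at the generality of (a) or (b).

Several of our tools are borrowed. Extracting a certificate from a worst-case ratio by duality parallels the smoothness theory of the price of anarchy [15, 21]. The loss estimates are those of EXP4 [2], and the use of stationary distributions comes from swap-regret algorithms [6]. Our lower bounds hide a prize behind weak hints, as in [14, 24]. They also use later data to reveal earlier secrets, as in Blum's separation of batch from online learning [5].

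## 2 Preliminaries

We use the decision model of [14]. Let $E$ be a ground set of size $n$. A family $\mathcal F\subseteq 2^E$ of *feasible sets* is *accessible* if it contains $\emptyset$ and every non-empty member stays feasible after the removal of some element. Put
$$\mathcal N(S)=\{e\notin S: S\cup\{e\}\in\mathcal F\},\qquad m=\max_{S\in\mathcal F}|S|,\qquad W=\max_{S\in\mathcal F}|\mathcal N(S)|.$$
Let $\mathcal F^\dagger$ be the family of feasible sets with $\mathcal N(S)=\emptyset$. Then $|\mathcal F^\dagger|\le W^m$.

A *decision sequence* is a list $\sigma=(s_1,\dots,s_k)$ whose prefix sets $S_i=\{s_1,\dots,s_i\}$ satisfy $s_i\in\mathcal N(S_{i-1})$ and $S_k\in\mathcal F^\dagger$. We write $h_i=(s_1,\dots,s_i)$ for an ordered prefix, and $\mathcal N(h_i)$ for $\mathcal N(S_i)$.

For $f:\mathcal F\to\mathbb R$, write $f(\sigma)=f(S_k)$ and $f(e|S)=f(S\cup\{e\})-f(S)$. For a distribution $q$ on $\mathcal N(S)$, write $f(q|S)=\sum_e q(e)f(e|S)$. We call $f$ *normalized* if $f(\emptyset)$ equals a fixed constant $L\ge0$ and $f(e|S)\in[0,1]$ for all $S\in\mathcal F$ and $e\in\mathcal N(S)$.

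### 2.1 The Offline Problem and Greedy Guarantees

Offline greedy repeatedly adds an element of largest marginal reward. The *total local error* of a decision sequence is
$$\mathrm{err}_f(\sigma)=\sum_{i=1}^k\Big(\max_{e\in\mathcal N(S_{i-1})}f(e|S_{i-1})-f(s_i|S_{i-1})\Big).$$
Greedy sequences are those with error zero. Let $\mathrm{OPT}(f)=\max_{S\in\mathcal F}f(S)$.

**Definition 2.1 (Robust guarantee).** Let $\alpha\in(0,1]$ and $\lambda>0$. Greedy is *$(\alpha,\lambda)$-robust* on a class $\mathcal C\subseteq\mathbb R^{\mathcal F}$ if
$$f(\sigma)+\lambda\,\mathrm{err}_f(\sigma)\ge\alpha\,\mathrm{OPT}(f)\qquad\text{for all }f\in\mathcal C\text{ and all }\sigma.$$

This is a statement about one function at a time. For example, greedy is $(1-1/e,1)$-robust for non-negative monotone submodular functions under a cardinality constraint [16, 23].

### 2.2 The Online Problem

The player knows $\mathcal F$, $\mathcal C$, $\alpha$, $\lambda$ and $T$. In round $t$ the environment draws a normalized function $f_t$ from a distribution that may depend on all earlier rounds. We require only that its conditional mean $\bar f_t$ lie in $\mathcal C$. Simultaneously, and independently given the past, the player draws a decision sequence $\sigma^t$. She gains $f_t(\sigma^t)$ and observes $f_t$ on the prefixes of $\sigma^t$. Her *$\alpha$-regret* is
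$$R^\alpha(T)=\max_{O\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(\alpha f_t(O)-f_t(\sigma^t)\big).$$

This covers every fixed sequence of normalized functions from $\mathcal C$, as well as the i.i.d. model of [14] with mean in $\mathcal C$. Since marginal rewards are non-negative, the maximum is attained in $\mathcal F^\dagger$. For the same reason, stopping a sequence early would not help the player.

## 3 Certificates and Algorithm OG-EXP

The local error compares $s_i$ with the best element for $f$, which the player does not know. On a convex class, that element can be replaced by a random element whose law does not depend on $f$.

**Lemma 3.1 (Certificates).** *Let $\mathcal C$ be non-empty and convex, and let $B$ be an affine function on $\mathbb R^{\mathcal F}$. Suppose $f(\sigma)+\lambda\,\mathrm{err}_f(\sigma)\ge B(f)$ for all $f\in\mathcal C$ and all $\sigma$. Then for each $\sigma$ there are distributions $q_i^\sigma$ on $\mathcal N(S_{i-1})$ such that*
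$$B(f)-f(\sigma)\le\lambda\sum_i\big(f(q_i^\sigma|S_{i-1})-f(s_i|S_{i-1})\big)\qquad\text{for all }f\in\mathcal C.\tag{1}$$

The algorithm has a finite set $J$ of *experts*. Each $j\in J$ comes with an affine benchmark $B_j$ and certificates $q_i^{\sigma,j}$. For $\alpha$-regret we take $J=\mathcal F^\dagger$ and $B_O(f)=\alpha f(O)$.

---

**Algorithm 1** OG-EXP

**Require:** certificates $q_i^{\sigma,j}$; rate $\eta=\sqrt{2\ln|J|/(m(m+W)T)}$

1. Let $p_1$ be uniform on $J$.
2. For $t=1,\dots,T$:
   - Compute $(\pi,a)\leftarrow\mathrm{Balance}(p_t)$.
   - Build $\sigma^t$ by drawing $s_i\sim\pi_{h_{i-1}}$ until the set is maximal. Play it and observe the marginal rewards.
   - For each $j\in J$, set
$$\hat L_t(j)=\sum_i\frac{a^j_{h_{i-1}}(s_i)}{\pi_{h_{i-1}}(s_i)}\,\big(1-f_t(s_i|S_{i-1})\big).$$
   - Set $p_{t+1}(j)\propto p_t(j)\exp(-\eta\hat L_t(j))$.

---

**Subroutine 2** $\mathrm{Balance}(p)$

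Process the non-maximal ordered prefixes from longest to shortest. For a prefix $h$ of length $i-1$:

1. For $e'\in\mathcal N(h)$, let $P(\cdot\,|\,h,e')$ be the law of the sequence obtained by appending $e'$ to $h$ and then following the distributions $\pi$ already computed.
2. For each $j$, form the stochastic matrix $M_h^j(e',e)=\sum_\sigma P(\sigma|h,e')\,q_i^{\sigma,j}(e)$ on $\mathcal N(h)$.
3. Let $\pi_h$ be a stationary distribution of $\sum_jp(j)M_h^j$, and let $a_h^j=\pi_hM_h^j$.

---

We call $a_h^j$ the *advice* of expert $j$ at $h$. It is the expert's certificate averaged over the player's own continuation from $h$. Stationarity says that the player follows the $p$-average of this advice.

### 3.1 Regret Bound of OG-EXP

**Theorem 3.2 (Regret bound).** *Let $(E,\mathcal F)$ be an accessible set system, and let $\mathcal C$ be a convex class on which greedy is $(\alpha,\lambda)$-robust. In every environment of Section 2.2, OG-EXP satisfies*
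$$R^\alpha(T)\le\lambda\sqrt{2m(m+W)\,T\ln|\mathcal F^\dagger|}\le\lambda m\sqrt{2(m+W)\,T\ln W}.$$

The ratio is exactly the offline ratio, and no gap appears. For comparison, choosing one of $W$ elements in each of $m$ groups with *linear* rewards already has minimax semi-bandit regret of order $m\sqrt{WT}$ [1]. When $\lambda=O(1)$ and $W\ge m$, Theorem 3.2 is within $O(\sqrt{\ln W})$ of that rate, although $\mathcal C$ may have exponential dimension.

## 4 Removing the Robustness Assumption

Offline theorems are usually stated for exact greedy choices. Many reward classes, however, have the following property: if $f\in\mathcal C$ and $w\in\mathbb R_{\ge0}^E$, then $S\mapsto f(S)+\sum_{e\in S}w_e$ also lies in $\mathcal C$. We call such a class *linearly closed*. Its members need not all be normalized; only the realized rewards must be.

**Lemma 4.1 (Automatic robustness).** *Let $\mathcal C$ be linearly closed. Suppose greedy is an $\alpha$-approximation for every $f\in\mathcal C$ whose greedy sequence is unique. Then greedy is $(\alpha,m)$-robust on $\mathcal C$.*

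Combining this with Theorem 3.2 gives a transfer theorem that asks nothing of the offline proof.

**Theorem 4.2.** *Let $(E,\mathcal F)$ be an accessible set system, and let $\mathcal C$ be convex and linearly closed. If offline greedy is an $\alpha$-approximation on $\mathcal C$, then OG-EXP with $\lambda=m$ satisfies*
$$R^\alpha(T)\le m^2\sqrt{2(m+W)\,T\ln W}.$$

We do not know whether the extra factor $m$ is necessary in this theorem.

## 5 Lower Bounds on the Regret

The first lower bound shows that both $m$ and $W$ are needed under the square root in Theorem 3.2, and that the factor $\lambda$ is needed as well.

**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $W\ge8$, $\lambda\ge1$, $T\ge\lambda^2m^2(m+W)$ and $m\ge600\ln(50T)$. There are an accessible set system of width $W$ and length at most $m$, and a convex class on which greedy is $(1/2,\lambda)$-robust, such that every player has*
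$$R^{1/2}(T)\ge c\,\lambda m\sqrt{\Big(W+\frac m{\ln T}\Big)T}$$
*in some oblivious environment.*

In this range the worst-case regret is therefore $\lambda m\sqrt{(m+W)T}$, up to a factor $O(\sqrt{\ln W\ln T})$.

The second result shows that the hypotheses matter. *Lookahead greedy* gives element $e$ at $S$ the score $f(e|S)+\max_{e'\in\mathcal N(S\cup\{e\})}f(e'|S\cup\{e\})$, where an empty maximum is zero, and adds one element of highest score. Its robustness is defined as in Definition 2.1, with local errors measured in scores.

**Theorem 5.2.** *For every $T$, each case below has an instance with $W\le4$ and $m=O(1+\log T)$ on which every player suffers the stated regret in some oblivious environment.*

(a) *The class is convex and greedy is $(1/2,1)$-robust. The player may play any feasible set but observes only its total reward. Then $R^{1/2}(T)\ge T^{2/3}/30$.*

(b) *The class is convex, lookahead greedy is $(1/2,m)$-robust, and feedback is semi-bandit. Then $R^{1/2}(T)\ge T^{2/3}/30$.*

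(c) *The class is not convex, greedy is $(1,1)$-robust, and feedback is semi-bandit. Then $R^1(T)\ge mT/8$.*

By (b), Theorem 3.2 cannot follow from a reduction that applies to all robust offline algorithms.

# Appendix

Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds. Appendix D extends the algorithm to several classes at once and to the value of greedy itself. Appendix E gives applications.

## A Analysis for OG-EXP in Section 3

### A.1 Proof of Lemma 3.1

Fix $\sigma$. For a tuple $q=(q_i)$ of distributions on the sets $\mathcal N(S_{i-1})$, let
$$\Phi(q,f)=f(\sigma)-B(f)+\lambda\sum_i\big(f(q_i|S_{i-1})-f(s_i|S_{i-1})\big).$$
This function is continuous and affine in each argument. The tuples form a compact convex set, and $\mathcal C$ is convex. Under these conditions the minimax theorem [22] gives $\max_q\inf_f\Phi=\inf_f\max_q\Phi$.

For each $f\in\mathcal C$ we have $\max_q\Phi(q,f)=f(\sigma)+\lambda\,\mathrm{err}_f(\sigma)-B(f)\ge0$. Hence some $q$ has $\Phi(q,f)\ge0$ for all $f\in\mathcal C$, which is (1). ∎

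### A.2 Proof of Theorem 3.2

Fix a round $t$. Let $\mathbb E_t$ denote expectation given the earlier rounds, and write $p=p_t$ and $\sigma=\sigma^t$.

**Lemma A.1 (Balance).** *For every non-maximal prefix $h$, of length $i-1$:*

1. *$\sum_jp(j)a_h^j=\pi_h$. In particular, $a_h^j(e)>0$ implies $\pi_h(e)>0$.*
2. *If $h$ is reached with positive probability, then $a_h^j=\mathbb E_t[q_i^{\sigma,j}\mid h_{i-1}=h]$.*

*Proof.* By stationarity, $\sum_jp(j)\pi_hM_h^j=\pi_h$. The support claim follows because every $p(j)$ is positive. Given $h_{i-1}=h$, the law of $\sigma$ is $\sum_{e'}\pi_h(e')P(\cdot\,|\,h,e')$. The conditional mean of $q_i^{\sigma,j}$ is therefore $\pi_hM_h^j$. ∎

**Lemma A.2 (First moment).** *For every $j\in J$,*
$$B_j(\bar f_t)-\mathbb E_t f_t(\sigma)\le\lambda\,\mathbb E_t\big[\langle p,\hat L_t\rangle-\hat L_t(j)\big].$$

*Proof.* By Lemma A.1(1),
$$\langle p,\hat L_t\rangle=\sum_i\big(1-f_t(s_i|S_{i-1})\big).$$
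Condition also on $f_t$, which does not change the law of $\sigma$. Given a non-maximal $h_{i-1}=h$, the support claim shows that the $i$-th term of $\hat L_t(j)$ has mean $1-f_t(a_h^j|S_{i-1})$. By Lemma A.1(2), this is also the conditional mean of $1-f_t(q_i^{\sigma,j}|S_{i-1})$. Summing over $i$,
$$\mathbb E_t\big[\langle p,\hat L_t\rangle-\hat L_t(j)\,\big|\,f_t\big]=\mathbb E_\sigma\sum_i\big(f_t(q_i^{\sigma,j}|S_{i-1})-f_t(s_i|S_{i-1})\big).$$
The right side is linear in $f_t$, so averaging over $f_t$ replaces it by $\bar f_t$. Now apply (1) to each $\sigma$, and use $\mathbb E_tf_t(\sigma)=\mathbb E_\sigma\bar f_t(\sigma)$. ∎

**Lemma A.3 (Second moment).** $\mathbb E_t\sum_jp(j)\hat L_t(j)^2\le m(m+W)$.

*Proof.* Let $\rho_i^j=a^j_{h_{i-1}}(s_i)/\pi_{h_{i-1}}(s_i)$, and let $\rho_i^j=0$ if $\sigma$ has fewer than $i$ elements. Then $0\le\hat L_t(j)\le\sum_{i=1}^m\rho_i^j$.

Given the earlier phases, each $\rho_i^j$ has mean at most one. Hence $\mathbb E_t[\rho_i^j\rho_k^j]\le1$ for $i<k$, and the cross terms contribute at most $m(m-1)$.

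For a diagonal term, condition on a non-maximal $h_{i-1}=h$. Since $a_h^j(e)\le1$, Lemma A.1(1) gives
$$\sum_jp(j)\,\mathbb E_t\big[(\rho_i^j)^2\mid h\big]=\sum_{e:\pi_h(e)>0}\frac{\sum_jp(j)\,a_h^j(e)^2}{\pi_h(e)}\le W.$$
The diagonal terms thus contribute at most $mW$. ∎

*Proof of Theorem 3.2.* If $|J|=1$, then $\langle p_t,\hat L_t\rangle=\hat L_t(j)$, and Lemma A.2 gives the result. Otherwise we use the standard inequality for exponential weights with non-negative losses [2, 8]:
$$\sum_t\big(\langle p_t,\hat L_t\rangle-\hat L_t(j)\big)\le\frac{\ln|J|}\eta+\frac\eta2\sum_t\sum_{j'}p_t(j')\hat L_t(j')^2.$$
It follows by applying $e^{-x}\le1-x+x^2/2$ and $\ln(1+x)\le x$ to the increments of the logarithm of the total weight.

Taking expectations and using Lemmas A.2 and A.3,
$$\mathbb E\sum_t\big(B_j(\bar f_t)-f_t(\sigma^t)\big)\le\lambda\Big(\frac{\ln|J|}\eta+\frac\eta2\,m(m+W)T\Big)=\lambda\sqrt{2m(m+W)T\ln|J|}.\tag{2}$$
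Take $J=\mathcal F^\dagger$ and $B_O(f)=\alpha f(O)$. Definition 2.1 supplies the hypothesis of Lemma 3.1, and $\mathbb E\bar f_t(O)=\mathbb Ef_t(O)$. ∎

## B Proof of Lemma 4.1 in Section 4

Fix $f\in\mathcal C$ and $\sigma=(s_1,\dots,s_k)$, with local errors $\epsilon_1,\dots,\epsilon_k$. For $\xi>0$, define
$$w_{s_i}=\sum_{l=i}^k(\epsilon_l+\xi),\qquad w_e=0\quad\text{for }e\notin S_k.$$
An element $e\in\mathcal N(S_{i-1})$ other than $s_i$ is either a later element of $\sigma$ or lies outside $\sigma$. In both cases $w_{s_i}-w_e\ge\epsilon_i+\xi$. Thus $\sigma$ is the unique greedy sequence of $f+w\in\mathcal C$, and
$$f(\sigma)+\sum_{l=1}^kl(\epsilon_l+\xi)=(f+w)(\sigma)\ge\alpha\,\mathrm{OPT}(f+w)\ge\alpha\,\mathrm{OPT}(f).$$
Use $l\le m$ and let $\xi\to0$. ∎

## C Proof of Lower Bounds in Section 5

We describe set systems by layers with disjoint elements. A feasible set takes one element from each of an initial segment of layers. A *forced* layer has a single element, and so has no local error. The amount a layer *pays* is its marginal reward, and $L=0$.

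Each proof averages over a random secret. We may therefore assume that the player is deterministic.

### C.1 Proof of Theorem 5.1

**Instance.** Set
$$r=\lceil72\ln(50T)\rceil,\quad K=\Big\lfloor\frac m{8r}\Big\rfloor,\quad d=rK,\quad\Delta=\frac1{400}\sqrt{\frac{\max\{K,W\}}T},\quad g=\frac{\lambda d\Delta}{30}.$$
The assumptions give $1\le K\le T$, $m/16\le d\le m/8$ and
$$\lambda d\Delta\le1/3200.\tag{3}$$

Identify the elements of each unforced layer with $\mathbb Z_W$. A *secret* is a pair $(\theta,\zeta)$, where $\theta=(\theta_1,\dots,\theta_K)$ and $\theta_1,\dots,\theta_K,\zeta\in\mathbb Z_W^r$. Divide time into $K$ consecutive *stages* of at most $2T/K$ rounds each. In every round of stage $k$, the environment draws independent variables
$$Z_{b,a}\sim\mathrm{Bernoulli}\big(\tfrac12+\Delta\,\mathbb I\{a=\theta_{k,b}\}\big),\qquad b\in[r],\ a\in\mathbb Z_W.$$
The layers come in four groups, with the following payments in stage $k$.

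1. *Memory.* For $i\in[K]$ and $b\in[r]$, the player chooses $y_{i,b}$, which pays $d\Delta\,\mathbb I\{i<k,\ y_{i,b}=\theta_{i,b}\}$. A forced layer follows and pays one minus this amount.
2. *Guess.* For $j\in[K]$ and $b\in[r]$, she chooses $c_{j,b}$, which pays $Z_{b,\,y_{k,b}+c_{j,b}}$. A forced layer follows and pays one minus this amount.
3. *Key.* She chooses $z\in\mathbb Z_W^r$ in $r$ layers that pay zero.
4. *Prize.* There are $3d$ forced layers, which share equally the amount
$$4g\,\mathbb I\{\text{hit}\}+(2d-2g)\,\mathbb I\{(y,z)=(\theta,\zeta)\}.\tag{4}$$

Here a *hit* means that one of the $K$ *guesses* $y_k+c_1,\dots,y_k+c_K$ agrees with $\theta_k$ in at least $r/3$ coordinates.

There are $7d+r\le m$ layers, and by (3) all payments lie in $[0,1]$. Every decision sequence earns exactly $2d$ plus the prize (4). The set given by $y=\theta$, $c=0$, $z=\zeta$ earns $4d+2g$ in every round. So the benchmark is $2d+g$ per round.

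Let $\mathcal C$ be the convex hull of the mean reward functions over all secrets and stages.

**Lemma C.1.** *If $f$ is a mixture of stages with a common secret, then $f(\sigma)+\lambda\,\mathrm{err}_f(\sigma)\ge2d+g$ for every $\sigma$.*

*Proof.* Let $\nu$ be the mixing distribution on $[K]$. Let $i$ be the first index with $y_i\ne\theta_i$, or $i=K$ if there is none.

Suppose first that $\nu(k>i)\ge1/10$. Then $i<K$, so $y_i\ne\theta_i$. Some memory layer therefore has local error at least $d\Delta/10$, and $\lambda\,\mathrm{err}_f(\sigma)\ge g$.

Now suppose $\nu(k>i)<1/10$, and put $v_k=\theta_k-y_k$. In guess layer $(j,b)$, element $a$ has mean payment $\frac12+\Delta\,\nu(k:v_{k,b}=a)$. Consider two groups of stages: $\{k<i\}$, with common vector $v_k=0$, and $\{i\}$, with vector $v_i$. One of them has weight above $0.45$. Call a group *heavy* if its weight is at least $1/4$.

If some $c_j$ agrees with the vector of a heavy group in at least $r/3$ coordinates, then $\sigma$ is a hit in every stage of that group. In this case $f(\sigma)\ge2d+g$.

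Otherwise, each $c_j$ has at least $r/3$ coordinates where it differs from the vectors of all heavy groups. At such a coordinate the chosen element has weight at most $1/4+1/10=0.35$, whereas some element has weight above $0.45$. Hence
$$\mathrm{err}_f(\sigma)\ge K\cdot\frac r3\cdot\frac\Delta{10}=\frac g\lambda.\qquad∎$$

**Lemma C.2.** *Greedy is $(1/2,\lambda)$-robust on $\mathcal C$.*

*Proof.* Write $f\in\mathcal C$ as a mixture, and let $1-\delta$ be the largest total weight of any secret. Then $f=(1-\delta)f^*+\delta f'$, where $f^*$ is as in Lemma C.1 and $f'\in\mathcal C$. A sequence collects the second term of (4) for at most one secret, so
$$\tfrac12\mathrm{OPT}(f)\le\tfrac12\big(2d+4g+(1-\delta)(2d-2g)\big)=2d+g-\delta(d-g).$$

Under $f'$, the elements available at one prefix differ in payment by at most $d\Delta$ in a memory layer, by at most $\Delta$ in a guess layer, and not at all elsewhere. Therefore
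$$\mathrm{err}_f(\sigma)\ge(1-\delta)\,\mathrm{err}_{f^*}(\sigma)-\delta\,d\Delta(d+1).$$
Using $f'(\sigma)\ge2d$ and Lemma C.1,
$$f(\sigma)+\lambda\,\mathrm{err}_f(\sigma)\ge2d+g-\delta\big(g+\lambda d\Delta(d+1)\big).$$
By (3), $2g+\lambda d\Delta(d+1)\le d$. The right side is thus at least $\frac12\mathrm{OPT}(f)$. ∎

From now on the secret is uniformly random.

**Lemma C.3.** *If the second term of (4) is deleted, then each stage contains a hit with probability at most $2/25$.*

*Proof.* Fix a stage $k$, and condition on $\theta_1,\dots,\theta_{k-1}$ and on the earlier stages. Then $\theta_k$ is still uniform. Delete the first term of (4) as well during stage $k$. This does not change the play up to and including the first hit, so it does not change the probability of a hit.

The only feedback that now depends on $\theta_k$ consists of the observed variables $Z_{b,a}$. For each $b$, at most $\min\{K,W\}$ of them are observed per round. The likelihood of the transcript of the stage factors over $b$. Hence, given the whole transcript, the coordinates of $\theta_k$ are independent.

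Let $\mu_b\ge1/W$ be the largest posterior probability of a value of $\theta_{k,b}$. Then $\mathbb E\mu_b$ is the success probability of the best estimate $\hat a$ of $\theta_{k,b}$ from the transcript.

Fix the other coordinates of $\theta_k$. Let $P_a$ be the law of the transcript when $\theta_{k,b}=a$, and let $P_\circ$ be its law when all $Z_{b,\cdot}$ are fair. Let $n_a$ count the rounds in which $Z_{b,a}$ is observed. Then
$$\mathrm{KL}(P_\circ\|P_a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_\circ n_a\le4\Delta^2\,\mathbb E_\circ n_a,\qquad\sum_an_a\le\frac{2T}K\min\{K,W\}.$$
By the inequalities of Pinsker and Jensen,
$$\frac1W\sum_aP_a(\hat a=a)\le\frac1W+\sqrt{\frac{4\Delta^2T}{\max\{K,W\}}}=\frac1W+\frac1{200}.$$

So the non-negative variable $\frac1r\sum_b\mu_b-\frac1W$ has mean at most $1/200$. Since $W\ge8$, Markov's inequality gives $\mathbb P(\sum_b\mu_b>r/4)\le1/25$.

Now fix a transcript with $\sum_b\mu_b\le r/4$. It determines all guesses of the stage, of which there are at most $2T$. By Hoeffding's inequality, each guess agrees with $\theta_k$ in at least $r/3$ coordinates with posterior probability at most $e^{-r/72}\le1/(50T)$. A union bound contributes another $1/25$. ∎

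*Proof of Theorem 5.1.* The true game agrees with the game of Lemma C.3 until the player first chooses $z=\zeta$. In the latter game $\zeta$ is independent of her choices, so this happens with probability at most $TW^{-r}$. Her expected total prize in the true game is therefore at most
$$\frac2{25}\cdot4gT+3dT\cdot TW^{-r}\le\frac{gT}2.$$
The last step uses $W^{-r}\le(50T)^{-72}$ and $gT\ge d/12000$.

Thus some secret gives
$$R^{1/2}(T)\ge\frac{gT}2=\frac{\lambda d}{24000}\sqrt{\max\{K,W\}\,T}.$$
Since $d\ge m/16$ and $K\ge m/(16r)$, this is the stated bound. Lemma C.2 gives the required robustness. ∎

### C.2 Proof of Theorem 5.2

**Instances for (a) and (b).** Set
$$d=\lceil4\log_2T\rceil+12,\qquad\Delta=T^{-1/3}/4,\qquad g=\Delta/3,\qquad\beta=d+1.$$
The secret is $(\theta,\zeta)\in\{0,1\}^d\times\{0,1\}^d$. Each round uses fresh independent variables $Z_{i,a}\sim\mathrm{Bernoulli}(\frac12+\Delta\,\mathbb I\{a=\theta_i\})$. A sequence starts with $d$ blocks, and block $i$ has the following form.

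- In (a), a choice $x_i\in\{0,1\}$ pays $Z_{i,x_i}$. A forced layer then pays $1-Z_{i,x_i}$.
- In (b), a choice $x_i\in\{0,1\}$ pays zero. The player next chooses *stop* or *continue*. Stop pays $Z_{i,x_i}$, and the resulting set has no feasible extension. Continue pays zero and is followed by a forced layer that pays one.

After the blocks come $d$ binary layers that choose $z$ and pay zero, and then a forced layer that pays one. Finally, $2d$ forced layers share equally the prize
$$g\,\mathbb I\{x=\theta\}+(\beta+g)\,\mathbb I\{(x,z)=(\theta,\zeta)\}.$$
A sequence that reaches the end earns $\beta$ plus the prize. The benchmark is thus $\beta+g$ per round. Let $\mathcal C$ be the convex hull of the mean functions.

**Robustness.** Consider a mixture $f$ over secrets. Let $(x^*,z^*)$ be optimal for $f$, and let $w$ be the weight of $\{\theta=x^*\}$. Then
$$\mathrm{OPT}(f)\le\beta+w(\beta+2g)\le2(\beta+wg).$$
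Take a sequence that reaches the end. There are three cases.

- If $w<2/3$, then $\mathrm{OPT}(f)\le2\beta$, and the sequence earns at least $\beta$.
- If $w\ge2/3$ and $x=x^*$, it earns at least $\beta+wg$.
- If $w\ge2/3$ and $x_i\ne x_i^*$ for some $i$, that choice has local error at least $\Delta/3=g$. This holds for marginal rewards in (a) and for lookahead scores in (b).

In each case reward plus error is at least $\frac12\mathrm{OPT}(f)$. In (b) a sequence may also stop. Stop has score at most $3/4$ and continue has score one, so its error is at least $1/4$. Since $m=6d+1$, we have $m/4\ge\beta+g\ge\frac12\mathrm{OPT}(f)$. This proves both robustness claims.

**Regret.** Call a play a *probe* if it ends just after a choice $x_i$ in (a), or if it chooses stop in (b). A probe reveals one variable $Z$ and earns at most $\beta-1$. Apart from the prize, other plays reveal nothing.

Draw the secret uniformly and let $Q=\lceil T^{2/3}\rceil$. Let $\mathcal E$ be the event that the player chooses $x=\theta$ in a round preceded by fewer than $Q$ probes. Deleting the prize does not change $\mathbb P(\mathcal E)$.

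If in addition all variables $Z$ are made fair, then $\mathcal E$ has probability at most $T2^{-d}$. Under this fair law, the likelihood ratio of the first $Q$ probe results, or of all of them if there are fewer, has second moment at most $(1+4\Delta^2)^Q\le e^{1/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E)\le\big(e^{1/2}\,T2^{-d}\big)^{1/2}\le\tfrac12.$$

Outside $\mathcal E$, the player either makes at least $Q$ probes or never chooses $x=\theta$. Her mean rewards then fall short of the benchmark, in the rounds concerned, by a total of at least $\min\{Q,gT\}=T^{2/3}/12$.

A round can exceed the benchmark only if $z=\zeta$, and then by at most $d+2$. As in C.1, she ever chooses $z=\zeta$ with probability at most $T2^{-d}$. The regret averaged over secrets is therefore at least
$$\frac{T^{2/3}}{24}-(d+2)T^22^{-d}\ge\frac{T^{2/3}}{30}.$$

**Part (c).** Let $d=\lceil\log_4(8T)\rceil$, and take $m=2d$ layers of four elements each. Let $\mathcal C$ consist of the functions with $f(\emptyset)=0$ whose marginal rewards lie in $\{0,1\}$, with at least one element paying $1$ at every non-maximal prefix. Then $f(\sigma)+\mathrm{err}_f(\sigma)=m=\mathrm{OPT}(f)$, so greedy is $(1,1)$-robust.

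Choose a secret prefix $\theta$ of length $d$ uniformly. For each round and each prefix, independently choose one uniform element that pays $1$. In addition, let all elements pay $1$ at $\theta$ and at its extensions.

A fixed extension of $\theta$ earns at least $d$ per round. Without the additional payments, the player earns $d/2$ per round in expectation, and she ever visits $\theta$ with probability at most $T4^{-d}\le1/8$. Her expected total reward in the true game is thus at most $dT/2+2dT/8$. Some fixed sequence of functions from $\mathcal C$ therefore gives regret at least $dT/4=mT/8$. ∎

## D Extensions

Lemmas A.1 and A.3 hold for arbitrary distributions $q_i^{\sigma,j}$. Lemma A.2 uses inequality (1) only for the expert and the round under consideration. Each expert may therefore have its own class and benchmark, and these may vary with $t$. The derivation of (2) then proves the following.

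**Theorem D.1.** *For each $j$ in a finite set $J$ and each $t\le T$, let $\mathcal C_{j,t}$ and $B_{j,t}$ satisfy the hypothesis of Lemma 3.1, with a common $\lambda$. Run OG-EXP with the corresponding certificates in each round. For every $j$ such that $\bar f_t\in\mathcal C_{j,t}$ almost surely for all $t$,*
$$\mathbb E\sum_t\big(B_{j,t}(\bar f_t)-f_t(\sigma^t)\big)\le\lambda\sqrt{2m(m+W)T\ln|J|}.$$

### D.1 Several Guarantees at Once

Suppose greedy is $(\alpha_k,\lambda)$-robust on a convex class $\mathcal C_k$, for $k=1,\dots,K$. Take $J=[K]\times\mathcal F^\dagger$. A single run then attains the ratio $\alpha_k$ for every $k$ whose class contains all the means. The only cost is that $\ln|\mathcal F^\dagger|$ becomes $\ln(K|\mathcal F^\dagger|)$. For example, the player need not know which of finitely many curvature bounds holds.

### D.2 Greedy Regret in a Changing Environment

Let $V_\lambda(f)=\min_\sigma\big(f(\sigma)+\lambda\,\mathrm{err}_f(\sigma)\big)$. For $\lambda=1$ this is the robust greedy benchmark of [24].

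It also recovers the benchmark of [14]. Suppose the greedy sequence is unique, every deviation from it has local error at least $\Delta$, and no sequence is worse than it by more than $\Delta_{\max}$. Then $V_\lambda(f)$ equals the value of the greedy sequence for all $\lambda\ge\Delta_{\max}/\Delta$.

**Corollary D.2.** *Let $\mathcal M$ be a known finite class, not necessarily convex. Suppose the means form a fixed sequence in $\mathcal M$ with at most $s$ changes, where $s$ is known. Then OG-EXP achieves*
$$\sum_tV_\lambda(\bar f_t)-\mathbb E\sum_tf_t(\sigma^t)\le\lambda\sqrt{2m(m+W)(s+1)\,T\ln(T|\mathcal M|)}.$$

*Proof.* As in [11], take one expert for each sequence $(u_1,\dots,u_T)$ in $\mathcal M$ with at most $s$ changes. There are at most $(T|\mathcal M|)^{s+1}$ such sequences. Apply Theorem D.1 with $\mathcal C_{j,t}=\{u_t\}$ and the constant benchmark $B_{j,t}=V_\lambda(u_t)$. ∎

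## E Applications

In this section $\mathcal F$ is downward closed. The mean rewards are restrictions of monotone functions on $2^E$ with $f(\emptyset)=0$. Since $m,W\le n$, Theorem 3.2 gives
$$R^\alpha(T)\le2\lambda m\sqrt{nT\ln n}.$$

### E.1 Submodular Rewards over $p$-Systems

In a *$p$-system*, the sizes of any two maximal feasible subsets of a given set differ by a factor of at most $p$. Matchings and intersections of $p$ matroids are examples.

**Corollary E.1.** *For monotone submodular mean rewards over a $p$-system,*
$$R^{1/(p+1)}(T)\le2m\sqrt{nT\ln n}.$$

*Proof.* The class is convex. We track the errors in the classical analysis [9, 7].

Fix $\sigma=(s_1,\dots,s_k)$ and $O\in\mathcal F$. Let $M_i=\max_{e\in\mathcal N(S_{i-1})}f(e|S_{i-1})$ and $M_{k+1}=0$. This sequence is non-increasing.

For $o\in O\setminus S_k$, let $i(o)$ be the last $i$ with $o\in\mathcal N(S_{i-1})$, and put $O_i=\{o:i(o)\le i\}$. The set $S_i$ is a maximal feasible subset of $S_i\cup O_i$, so $|O_i|\le pi$. By monotonicity, submodularity and summation by parts,
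$$f(O)-f(\sigma)\le\sum_oM_{i(o)}=\sum_i|O_i|(M_i-M_{i+1})\le p\sum_iM_i=p\big(f(\sigma)+\mathrm{err}_f(\sigma)\big).$$
Hence greedy is $(1/(p+1),1)$-robust. ∎

After rescaling the rewards, this extends the model-free influence maximization of [14]. The seeds may obey a $p$-system constraint, and the network and diffusion model may change in every round, provided the expected spread stays monotone and submodular.

### E.2 Rewards That Are Not Submodular

We use two published offline theorems.

*Submodular plus supermodular rewards* [3]. Let $f=u+v$, where $u$ is monotone submodular, $v$ is monotone supermodular, and both vanish at $\emptyset$. Let $\kappa\in[0,1]$ and $\kappa'\in[0,1)$, and suppose that for every $e$,
$$u(e|E\setminus\{e\})\ge(1-\kappa)\,u(\{e\}),\qquad v(\{e\})\ge(1-\kappa')\,v(e|E\setminus\{e\}).$$
Over an intersection of $p$ matroids, greedy has ratio $\alpha=\dfrac{1-\kappa'}{(1-\kappa')\kappa+p}$.

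*Weakly submodular rewards with curvature* [4]. Let $\gamma,\kappa\in(0,1]$, and suppose that for all $A\subseteq B$ and $e\notin B$,
$$\sum_{x\in B\setminus A}f(x|A)\ge\gamma\big(f(B)-f(A)\big),\qquad f(e|B)\ge(1-\kappa)f(e|A).$$
Under a cardinality constraint, greedy has ratio $\alpha=(1-e^{-\kappa\gamma})/\kappa$.

**Corollary E.2.** *In both settings, OG-EXP achieves $R^\alpha(T)\le2m^2\sqrt{nT\ln n}$ at the stated offline ratio.*

*Proof.* All the defining inequalities are linear and homogeneous, and non-negative linear functions satisfy them. Both classes are therefore convex and linearly closed, and Theorem 4.2 applies. ∎
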